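# Irreversibility from Movement Errors: Worst-Case Limits on Distinguishing and Identifying Noisy Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Basye, Dean and Kaelbling asked whether adaptive distinguishing sequences remain easy to find, and whether they make an environment easy to identify, when both movement and observation are uncertain. We show that in the worst case both answers are negative. We use the uniform error model, with any fixed probability $1/2<\theta<1$ of correct movement and $1/2<P\le 1$ of correct observation. Our environments have polynomially many labels and six actions, each of which is its own inverse. Without errors, both tasks are easy in this class.

The main tool is a one-way valve built from movement errors and feedback. It lets a reversible environment emulate an irreversible, partially observable process. We obtain three consequences.

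1. It is EXPTIME-complete to decide whether two given states can be told apart reliably within a number of steps given in binary, or can hardly be told apart in any number of steps.
2. Even with a distinguishing sequence supplied, identification can require $2^{\Omega(n^{1/3})}$ steps, in a family of $n$-state environments of which any two are easy to tell apart.
3. In a second family, polynomially many steps suffice, but identification is computationally as hard as learning parity with noise.

## 1 Introduction

An agent that wants a model of its environment must cope with errors of two kinds. It may misperceive the state it is in, and it may perform an action other than the one it intended. Basye, Dean and Kaelbling [1995] modeled the environment as a finite automaton and gave polynomial-time learning algorithms in three settings. Each setting supplies some form of ground truth: reliable movement together with a distinguishing sequence, recognizable landmarks, or a unique label for every state.

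They reported that they had found no general method for both kinds of error, and they posed two questions about that case. If distinguishing sequences exist, are adaptive ones still easy to find? If an adaptive distinguishing sequence is given, is the automaton easy to identify?

There is some reason for optimism. The usual hard instances for automata rely on irreversibility: a wrong action destroys information, or sends the agent somewhere from which it cannot retrace its steps. Physical environments are often reversible. If every action can be undone by a known action, then a random walk reaches every state quickly, short distinguishing sequences exist, and learning from reliable actions takes polynomial time.

We show that this protection disappears when movement errors occur at a small constant rate. Our results assume the uniform error model, with fixed $1/2<\theta<1$ and $1/2<P\le1$, and allow polynomially many labels. They concern strongly connected, reduced automata with six self-inverse actions.

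- **Finding a distinguishing strategy is intractable** (Theorem 1). Deciding between success probability near $1$ and success probability near $1/2$ is EXPTIME-complete when the time allowed is written in binary. It is PSPACE-complete when the time is written in unary.
- **A distinguishing sequence does not make identification easy** (Theorem 2). Exponentially many steps may be needed, even if at most four states share any label. This bound is unconditional.
- **Having enough data does not make it easy either** (Theorem 3). If parity with noise cannot be learned in polynomial time, some environments that are determined by polynomially many steps cannot be identified in polynomial time.

All three results hold with perfect observation, so movement errors alone are responsible. All three come from one construction, which forces an agent that may walk in any direction to behave like the player of a one-way game.

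## 2 Modeling Irreversible Processes with Reversible Automata

Think of a state as a visible position together with a few hidden bits. Suppose that two actions carry the agent across the same edge, and that one of them also flips a hidden bit. The agent cannot be sure which action it performed. After a long corridor of such edges the bit is essentially random, so the corridor *erases* it.

Erasure already makes exact identification impossible for a shallow reason: a detail of the automaton can be buried in the middle of such a corridor. But a detail of this kind has almost no effect on anything the agent experiences. We are interested in differences that the agent could detect if it knew where to look.

Erasure is also symmetric. A corridor that erases a bit in one direction erases it in the other. An agent can therefore back up, repeat a random event whose outcome it disliked, or examine the parts of a computation one at a time. To prevent this we need a passage that preserves a bit in one direction only.

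Feedback provides one. Let a *key* bit be displayed just before a fork. One branch erases a protected bit when the key is $0$, and the other erases it when the key is $1$. After the branches rejoin, the key is erased. An agent moving forward reads the key and takes the safe branch. An agent moving backward must choose before it can see the key, and loses the protected bit about half the time. A series of these cells is a *valve*.

The mechanism is that of Maxwell's demon, in which measurement and erasure drive a process in one direction [Bennett, 1982]. We must show that it withstands every adaptive strategy, however long, and that an honest agent can use it despite noisy observations.

## 3 Formal Model

An *environment* has a finite set $Q$ of $n$ states, a set of actions, a deterministic transition function, and a label for each state. We write $qa$ for the state reached from $q$ by the action sequence $a$.

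A sequence *distinguishes* two states if it produces different label sequences from them. The environment is *reduced* if every two states are distinguished by some sequence. A *preset distinguishing sequence* distinguishes all pairs at once. It is in particular an adaptive distinguishing sequence.

Fix rational constants $1/2<\theta<1$ and $1/2<P\le1$. When the agent commands an action, that action is executed with probability $\theta$. Otherwise one of the other actions is executed, uniformly at random. At the start and after each step, the agent observes the correct label with probability $P$, and otherwise a uniformly random incorrect label. All these random choices are independent.

An *agent* is any randomized rule for choosing commands from past commands and observations. It has no reset. We call the position that it controls the *walker*. Constants in what follows may depend on $\theta$ and $P$.

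An environment is *self-inverse* if $qbb=q$ for every state $q$ and action $b$. It is *benign* if it has six actions and is self-inverse, strongly connected and reduced.

Given a self-inverse environment with six actions and a start state, we may discard unreachable states and merge indistinguishable ones. The result is benign, and no agent can perceive the change. We do this without further comment.

## 4 Earlier Results and the Case of Reliable Movement

Without errors, one can decide in polynomial time whether an automaton has an adaptive distinguishing sequence, and construct one if it does [Lee and Yannakakis, 1994]. Automata whose actions are permutations can be learned in polynomial time without a reset or a teacher [Rivest and Schapire, 1993].

Observation errors alone do not change this picture much. Dean *et al.* [1995] learn from noisy labels given a preset distinguishing sequence. Ron and Rubinfeld [1997] learn from noisy outputs in time polynomial in the cover time, which is polynomial for self-inverse automata.

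We will use the following standard facts.

**Lemma 1** *A benign environment has a preset distinguishing sequence of length at most $n^2$, computable in polynomial time. Moreover, for $0<\delta<1$, a uniformly random sequence of length at least $12n^3\lceil\log_2(n^2/\delta)\rceil$ is a distinguishing sequence with probability at least $1-\delta$.*

*Proof.* Any two states are distinguished by a sequence of length less than $n$ [Moore, 1956]. If $a$ does not distinguish $q\ne q'$, then $qa\neq q'a$, since actions are permutations. Append a sequence that distinguishes these two states. Each such extension refines the partition of $Q$ by label sequences, so fewer than $n$ extensions are needed.

Under random actions, the pair $(qa,q'a)$ performs a random walk on an undirected graph of degree six with at most $n^2$ vertices. A pair with different labels is always within distance $n$. The expected time to reach a given neighbor is at most the sum of the degrees, so the expected time to reach such a pair is at most $6n^3$. Each block of $12n^3$ actions thus succeeds with probability at least $1/2$. A union bound over pairs finishes the proof. ∎

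Hardness results are known for *arbitrary* stochastic systems. Finite-horizon planning under partial observation is PSPACE-complete [Papadimitriou and Tsitsiklis, 1987]. The closest precedent for Theorem 1 is due to Alur, Courcoubetis and Yannakakis [1995], who showed that the existence of adaptive distinguishing strategies for general probabilistic machines is EXPTIME-complete.

These constructions are free to choose the transition probabilities and to use irreversible moves. In our setting every command can produce every action, and every action can be undone. Theorem 1 also has a constant gap in success probability, which requires a protocol short enough to survive the errors.

Learning general stochastic automata from samples is as hard as learning parity with noise [Kearns *et al.*, 1994; Mossel and Roch, 2006]. We use their encoding of parity. That obstacle disappears if the learner may condition on histories of its choice [Kakade *et al.*, 2023; Liu and Moitra, 2024]. Theorem 3 shows that it remains for a learner that chooses its own actions, if those actions occasionally fail.

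## 5 Theoretical Results for Unreliable Movement

We first show how a benign environment can emulate a one-way process. We then apply the emulation to each of the two questions.

### 5.1 Emulating One-Way Processes

#### 5.1.1 Structural and interaction properties

A *flowchart* $F$ is a directed graph together with a hidden register. The register consists of a *work word* $h\in\{0,1\}^d$ and a *protected bit* $z$. Each node displays some function of the register, possibly a constant. Each arc carries one instruction, of one of two kinds.

- An *update* replaces $(h,z)$ by $(\pi(h),z\oplus g(h))$, where $\pi$ is a permutation and $g$ is a Boolean function.
- $\mathrm{ERASE}(y,C)$ replaces the register bit $y$ by a fair coin if the condition $C$ holds. The condition depends only on work bits other than $y$.

Thus $z$ never influences the work word. A *player* moves along arcs of its choice, in their given direction, and sees the displays. It may stop at any time. The size $|F|$ is $2^d$ times the total number of nodes and arcs.

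#### 5.1.2 Construction

For an integer $L$ we build an environment $\mathcal E(F,L)$. A state consists of a position in an undirected graph, the register $(h,z)$, and one further bit $\kappa$, the key.

The graph is assembled from *corridors*, which are paths of $4L$ edges. There are four kinds.

- A *plain corridor* has no effect on the hidden bits.
- A *window* displays a specified function of the hidden bits at its interior positions.
- A *gate* has one *active* edge in its middle. Crossing this edge forward applies an update, and crossing it backward applies the inverse.
- A *scrambler* for $(y,C)$ has $2L$ *active* edges in its middle, whose effect is described below. Here $y$ may be the key, or $C$ may depend on the key, but $C$ never depends on $y$.

A *valve* consists of windows $W_0,\dots,W_L$, each displaying $\kappa$, joined by $L$ *blind sections*. The blind section from $W_{i-1}$ to $W_i$ begins with two parallel scramblers $S_0$ and $S_1$, where $S_b$ is a scrambler for $(z,\ \kappa\ne b)$. These rejoin and are followed by a scrambler for $(\kappa,\text{true})$.

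Each node of $F$ becomes a window, called its *room*, with the same display as the node. Binary trees of plain corridors connect one end of the room to the incoming arcs and the other end to the outgoing arcs. The room and these trees form the node's *piece*.

Each arc of $F$ becomes a valve, then an *instruction corridor*, then a second valve, all oriented along the arc. The instruction corridor is a gate or a scrambler, according to the instruction.

The graph has maximum degree three. Color its edges with three colors so that adjacent edges differ: first color the edges at the ends of corridors, then color the remaining edges greedily.

An action is a pair consisting of a color and a *shade* in $\{0,1\}$. If there is no edge of that color at the current position, nothing happens. Otherwise the walker crosses the edge. On an active edge of a scrambler for $(y,C)$, the bit $y$ is flipped exactly when the shade is $1$ and $C$ holds. Every action is its own inverse.

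The label of a state is its position, together with the displayed value if it lies inside a window. There are $O(L^2|F|)$ states.

It is convenient to generate the movement errors as follows. Put $\eta=(1-\theta)/5$. The executed color is the commanded one with probability $\theta+\eta$, and is each other color with probability $2\eta$. Given the command and the executed color, each shade has probability at least $\omega/2$, where

$$\omega=\frac{2\eta}{\theta+\eta}\in(0,1).$$

We may therefore declare each step *fresh*, independently with probability $\omega$. A fresh step takes its shade from an independent fair coin. Any other step takes its shade from a residual distribution that depends only on the command and color.

A fresh step across an active scrambler edge *erases* $y$ if $C$ holds. Put $\zeta=(1-\omega)^{2L}$. This bounds the probability that $2L$ given steps include no fresh one. We always take $L$ larger than a suitable constant, and in particular $\zeta\le1/6$.

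#### 5.1.3 Analysis

The first lemma says that an agent can do whatever a player can.

**Lemma 2** *There is a constant $c>0$ with the following property. For every player that makes at most $N$ moves in $F$, there is an agent that takes $T\le(N+1)\,\mathrm{poly}(L,|F|)$ steps in $\mathcal E(F,L)$, starting in the middle of the corresponding room with the same register. The two can be coupled so that, except with probability $Te^{-cL}$, the agent visits the same nodes with the same register contents and reads their displays correctly.*

*Proof.* The agent travels in *legs*, each from one window to the midpoint of the next window on its route. Fix a leg. Let $\Gamma$ consist of the two windows, the chosen path between them, and the first $L$ edges of every corridor branching from that path. This is a tree, which we root at the destination.

After each observation, the agent commands the color of the edge leading from the observed position toward the root. It commands arbitrarily if there is no such edge. Away from the root, the walker steps toward the root with probability at least

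$$p=2\eta+P(\theta-\eta).$$

At a position of degree two it steps away with probability at most $q=2\eta+(1-P)(\theta-\eta)$. Note that $q<p$.

Assign lengths to the edges of $\Gamma$, working outward from the root. Start with length $1$. Immediately beyond a position of degree three use length $p/4$. Along a path, multiply the length by $\sqrt{p/q}$ at each edge, up to a maximum of $1$. Since corridors are long, the edge on the root side of each position of degree three has length $1$.

Let $\Phi$ be the resulting distance from the walker to the root. Its expected change in one step is at most $-\tfrac p4(p-\sqrt{pq})$ at a position of degree two, and at most $-p+p/4$ at a position of degree three. Its increments are bounded by $1$. Hence there are constants $\lambda,\gamma>0$ such that $e^{\lambda\Phi+\gamma t}$ is a supermartingale while the walker is in the interior of $\Gamma$ and away from the root.

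Say that the walker *retreats* if it visits a position and later visits a descendant $L$ levels below it. A retreat raises $\Phi$ by at least $pL/4$. The maximal inequality therefore bounds the probability of a retreat by $e^{-\Omega(L)}$ per starting time. The same supermartingale shows that, unless it retreats, the walker reaches the root within $O(|\Gamma|)$ steps, except with probability $e^{-\Omega(L)}$.

The agent runs the leg for that many steps and then for $L$ more. It takes a majority vote on the displayed value over the last $L$ steps. In the absence of retreats, the walker spends these steps within distance $L$ of the midpoint, so the vote fails with probability $e^{-\Omega(L)}$. The next leg starts from there, and its walker also stays in its tree unless it retreats.

In a valve, the agent reads $\kappa$ in each window and takes the branch $S_\kappa$. Without retreats it crosses no active edge off its route. It also finishes with the active edges of each corridor before it reaches those of the next. The valves therefore leave $(h,z)$ unchanged, and each gate is applied once in net.

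Finally, consider an instruction scrambler whose condition holds. The walker crosses at least $2L$ of its active edges, and its observations during the passage do not depend on the shades of those steps. Except with probability $\zeta$, one of them is fresh. The affected bit is then a fair coin, independent of everything the agent has seen. Summing the failure probabilities proves the lemma. ∎

The next two lemmas limit what any agent can do. A *reversal* occurs when the walker goes from $W_L$ to $W_0$ within a single valve.

**Lemma 3** *Condition on any history that ends with the walker outside the valves. For every agent, with no limit on the number of steps, the probability that a reversal occurs before $z$ is next erased is at most $(2/3)^L$.*

*Proof.* A *blind stretch* begins when the walker leaves the interior of a valve window for a blind section. It ends when the walker next reaches the interior of a window. It is *backward* if it begins at some $W_i$ and ends at $W_{i-1}$.

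During a blind stretch, labels depend only on positions, and positions depend only on colors. Given the past, the commands and colors of the stretch are therefore independent of its freshness indicators and fair coins. Condition on these commands and colors, and suppose that the stretch is backward.

Let $I$ be a time interval, determined by the colors, during which the walker crosses the whole active part of some $S_b$ without leaving it. The key is constant during $I$.

Before $I$, the walker crossed all active edges of the key scrambler. With probability at least $1-\zeta$ one of those steps was fresh, so the key during $I$ differs from $b$ with probability at least $(1-\zeta)/2$. Independently, $I$ contains a fresh step with probability at least $1-\zeta$. Thus the stretch erases $z$ with probability at least $(1-\zeta)^2/2\ge1/3$.

Let $K$ count the backward stretches completed so far. It follows that

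$$(3/2)^K\cdot\mathbf 1[z\text{ has not been erased}],$$

sampled at the ends of blind stretches, is a nonnegative supermartingale starting at $1$. A reversal contains at least $L$ backward stretches. The maximal inequality gives the bound. ∎

**Lemma 4** *Condition on any history that ends with the walker in the piece of a node. Until the first reversal, the walker passes from piece to piece along arcs of $F$, in their given direction.*

*Follow it for at most $N$ arcs, stopping at a reversal or at a node that displays $z$. This part of the walk can be coupled with a play of $F$ by a randomized player so that, except with probability $N\zeta$:*

1. *the nodes and work words agree; and*
2. *whenever the play erases $z$, so does the environment.*

*Proof.* Removing the valves leaves the node pieces and the instruction corridors as separate components. Once the walker has passed through the first valve of an arc, it can leave that arc without a reversal only at the arc's head. It cannot reach the instruction corridor of an incoming arc without a reversal. This proves the first claim.

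Valves change only $\kappa$ and $z$. Crossings of a gate alternate in direction, so a completed arc applies its update exactly once in net. A completed arc with a scrambler includes a crossing of each of its $2L$ active edges.

Between node pieces, labels depend only on the position and the key. A player that sees the displays can thus simulate the agent by generating the colors, the observation errors and the key's history itself. It chooses the arc that the simulated walker completes, and stops if there is none.

These data are independent of the freshness indicators and coins on that arc's instruction scrambler. Given the data, the scrambler has a fresh step except with probability $\zeta$. When it does, and its condition holds, the affected bit is erased and is an independent fair coin, as in the play. A union bound over $N$ arcs completes the proof. ∎

### 5.2 Finding Distinguishing Strategies

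#### 5.2.1 Structural and interaction properties

Here the environment is known and the agent must name its initial state. By Lemma 1, a short distinguishing sequence exists and is easy to compute. The question is whether any strategy works in the presence of errors. We first consider the least demanding form of the task, in which only two initial states are possible.

Our reduction uses *game machines*. A game machine is a one-tape Turing machine over $\{0,1\}$ that branches on one bit at each step. Depending on the control state, the bit is chosen by a prover or is a fair coin that the prover sees.

We need two published results. Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [Shamir, 1992]. Every language in P has a public-coin interactive proof with a verifier that uses polynomial time and logarithmic space [Goldwasser *et al.*, 2015].

Apply the second result to an exponentially padded language, keeping the padding implicit, and reduce the error by repetition. This gives the following statement.

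> For every language $\mathcal A$ in EXPTIME there are a polynomial $s$ and a game machine that, on input $w$, always halts within $2^{s(|w|)}$ steps and uses at most $s(|w|)$ cells. If $w\in\mathcal A$, some prover makes it accept with probability at least $1-2^{-|w|}$. Otherwise no prover makes it accept with probability above $1/2$.

For $\mathcal A$ in PSPACE, the first result gives such a machine with polynomial running time.

#### 5.2.2 Construction

The register is too small to hold the machine's tape. We let the player report the tape, and check its reports at one secret cell. This device comes from work on private games and space-bounded verifiers [Reif, 1984; Condon, 1991].

Let $m$ be the least power of two that is at least $s(|w|)$, and let $w_j$ be the initial content of cell $j$. The work word consists of a cell index $J$, with $\log_2m$ bits, and two bits $V$ and $X$.

To *declare* a work bit $Y$, the player visits a node that displays $Y$ and chooses one of two arcs, indexed by $\xi\in\{0,1\}$. That arc carries $\mathrm{ERASE}(z,\ Y\ne\xi)$. The following nodes remember $\xi$.

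**Flowchart VERIFY.** Perform $R=4m|w|$ rounds, each as follows.

1. Declare $V$, with answer $\xi$, and update $V\leftarrow V\oplus\xi$.
2. Erase every bit of $J$. Update $V\leftarrow V\oplus w_J$.
3. Simulate the machine, keeping its control state and head position $i$ in the name of the current node. Each machine step has three parts.
   - (a) The player reports a symbol $\alpha$ by its choice of arc. The arc carries $\mathrm{ERASE}(z,\ J=i\text{ and }V\ne\alpha)$.
   - (b) If the branch bit belongs to the prover, the player chooses it. Otherwise erase $X$, declare it, and use the answer as the branch bit.
   - (c) Let $\beta$ be the symbol written. If $J=i$, update $V\leftarrow V\oplus\alpha\oplus\beta$.
4. If the machine rejects or its head leaves the tape, erase $z$ and go to the *goal* node. If it accepts, begin the next round, or go to the goal after the last round.

The goal displays $z$ and has no outgoing arcs. Apart from the goal and the declarations, nodes display nothing. The flowchart has polynomial size.

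Form $\mathcal E(\mathrm{VERIFY},L)$ with $L=C(s(|w|)+|w|)$, for a sufficiently large constant $C$. Attach to the free end of the first room a *lobby*: a dead-end window displaying $h$ and $\kappa$. For the constant $\epsilon$ of Theorem 1, make the lobby long enough that its interior contains a fraction at least $1-\epsilon/2$ of all positions.

The lobby only reveals the initial work word and the current key, so Lemmas 3 and 4 still apply. Lemma 2 applies with one additional leg. Let $q_0,q_1$ be the states at a fixed interior position of the lobby with $h=0$, $\kappa=0$, and $z=0,1$ respectively.

#### 5.2.3 Analysis

**Theorem 1** *Fix $1/2<\theta<1$, $1/2<P\le1$ and $0<\epsilon<1/4$, and use the uniform error model. The input is a benign environment, two states $q_0,q_1$, and an integer $T$. The initial state is chosen uniformly from $\{q_0,q_1\}$. We are promised that one of the following holds.*

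1. *Some agent names the initial state within $T$ steps with probability at least $1-\epsilon$.*
2. *No agent, however many steps it takes, names it with probability above $1/2+\epsilon$.*

*Deciding which holds is EXPTIME-complete if $T$ is written in binary, and PSPACE-complete if $T$ is written in unary. If $P=1$, the same is true when the initial state is chosen uniformly from all states.*

*Proof.* We may assume that $|w|$ is large.

*The environment is benign.* Restrict it to the component of $q_0$. This component is closed under flipping $z$. To see this, walk to a branch $S_b$ with $\kappa\ne b$, cross an active edge with shade $1$, return with shade $0$, and undo the walk. In particular, the component contains $q_1$.

A state inside the lobby shares its label only with the state obtained by flipping $z$. Any walk to the goal room distinguishes these two. So the lobby state is indistinguishable from no other state. Actions permute the classes of indistinguishable states, and the component is connected, so all classes have the same size. The component is therefore reduced.

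*Suppose $w\in\mathcal A$.* Consider the player that declares and reports truthfully and follows the best prover. Except with probability $R\,2^{-|w|}$, it reaches the goal without erasing $z$, and the display there is the initial value of $z$.

This player makes $2^{s(|w|)}\mathrm{poly}(|w|)$ moves. By Lemma 2 and the choice of $L$, an agent names the initial state with probability $1-o(1)$. Let $T$ be the step bound supplied by that lemma. It has polynomially many digits, and it is itself polynomial in the PSPACE case.

*Suppose $w\notin\mathcal A$.* Let $G$ be the event that the walker reaches the goal room before $z$ is erased.

Run any agent from $q_0$ and from $q_1$ with the same random choices, except that the coin of the first step erasing $z$ is complemented in the second run. This preserves the distribution of each run. Before the goal is reached, the two runs have identical labels, and after the erasure they have identical states. The agent's success probability is thus at most $1/2+\Pr(G)/2$.

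To bound $\Pr(G)$, first consider one round of an exact play, from an arbitrary register. A false declaration erases $z$. After a true declaration in Step 1, Step 2 makes $J$ uniform and sets $V=w_J$. The player's later displays in the round are independent of $J$.

Call a report a *lie* if it differs from the tape determined by the initial contents and the writes so far. Up to the first lie, $V$ equals the content of cell $J$. The time and head position of that lie are independent of $J$, so it erases $z$ with conditional probability $1/m$.

The probability of acceptance with no lie and no false declaration is at most $1/2$, by the soundness of the machine. In every other case the player stops early, declares falsely, lies, or is rejected. The first of these events occurs within $N_0=O(2^{s(|w|)}+\log m)$ moves. Hence, with probability at least $1/(2m)$, the player either stops before completing the round or erases $z$ within $N_0$ moves.

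Now apply Lemma 4 at the start of each round, with $N=N_0$. Whatever the history, the probability that the walker completes the round with neither an erasure nor a reversal is at most

$$1-\frac1{2m}+N_0\zeta\le1-\frac1{4m}.$$

Here a round that ends in rejection is counted as completed. Such a round must also pass the erasure in Step 4, so the same estimate covers an early exit to the goal: its probability of occurring without an erasure, within the first $N_0$ moves, is at most $N_0\zeta$.

An early exit can also follow an undetected lie, after more than $N_0$ moves. To cover all early exits, note that without a reversal the walker completes at most one rejection arc in its entire walk. Given the colors on that arc, it fails to erase $z$ with probability at most $\zeta$. Together with Lemma 3, this gives

$$\Pr(G)\le(2/3)^L+\zeta+\Bigl(1-\frac1{4m}\Bigr)^{R}=o(1).$$

This proves hardness for two initial states.

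*A uniform initial state.* Let $P=1$. Every position carries the same number of states, since crossing an edge is a bijection between the states at its ends. So the initial state lies inside the lobby with probability at least $1-\epsilon/2$. In that case the first label reveals everything except $z$, which is uniform.

Both arguments above apply to any initial work word and key. The optimal success probability is therefore at least $1-\epsilon/2-o(1)$ if $w\in\mathcal A$, and at most $1/2+\epsilon/2+o(1)$ otherwise.

*Upper bounds.* Let $\mu(i,q)$ be the joint probability of initial state $i$, current state $q$, and the observations so far. Let $M_{b,l}(q,q')$ be the probability of moving from $q$ to $q'$ and observing $l$ under command $b$. The optimal success probability with $t$ steps remaining satisfies

$$U_0(\mu)=\max_i\sum_q\mu(i,q),\qquad U_t(\mu)=\max_b\sum_l U_{t-1}(\mu M_{b,l}).$$

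For unary $T$, evaluate this recursion depth first in polynomial space.

For binary $T$, observe that $U_t$ is a maximum of linear functions with coefficients in $[0,1]$. It is therefore positively homogeneous and $1$-Lipschitz in the $\ell_1$ norm. Tabulate it on a grid of normalized $\mu$ with $\ell_1$ mesh $\delta/T$. Each level adds $O(\delta/T)$ error, because the total masses of the $\mu M_{b,l}$ sum to that of $\mu$. The grid has $(nT/\delta)^{O(n^2)}$ points. A small constant $\delta$ decides the promise problem in exponential time. ∎

The binary case admits no polynomial-time algorithm, by the time hierarchy theorem. The unary case also limits the search for strategies. Suppose a randomized polynomial-time procedure produced an efficiently executable strategy with success probability at least $3/4$ whenever case 1 held. Simulating that strategy would decide the problem, and so BPP would equal PSPACE.

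### 5.3 Identification from a Given Distinguishing Sequence

#### 5.3.1 Structural and interaction properties

We now consider families of environments indexed by a secret $\sigma\in\{0,1\}^k$. The agent knows the family, the error probabilities, and its starting position. Within each family, the graph of positions and the label set do not depend on $\sigma$.

The agent is also given a distinguishing sequence. By Lemma 1 with $\delta=4^{-k}$, a random sequence of polynomial length distinguishes the states of all $2^k$ members at once, except with probability $2^{-k}$. We call such a sequence a *common* distinguishing sequence. It carries no information about $\sigma$.

#### 5.3.2 Construction

Both flowcharts are cyclic. They have a *home* node, which is the only node that displays $z$. The walker starts in the middle of the home room with all hidden bits zero.

**Flowchart PASSWORD($\sigma$).** There are no work bits. A circuit from home passes through $k$ stages, each consisting of two parallel arcs numbered $0$ and $1$. At stage $i$, arc $\sigma_i$ carries the identity update. The other arc erases $z$.

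**Flowchart PARITY($\sigma$).** The work bits are $X,Y_1,Y_2$. A circuit from home proceeds as follows.

1. For $i=1,\dots,k$: erase $X$, display $X$, and update $z\leftarrow z\oplus\sigma_iX$.
2. Erase $Y_1$, erase $Y_2$, and update $z\leftarrow z\oplus Y_1Y_2$.

Let $\mathcal E_\sigma$ and $\mathcal E'_\sigma$ be the corresponding environments, with $L=Ck$. Choose $C$ so that $(2/3)^L$, $\zeta$ and $e^{-cL}$ are all at most $2^{-k}$. Both environments have $O(k^3)$ states.

#### 5.3.3 Analysis

A *trip* is an interval between successive visits to the interior of the home room. During a trip, no label depends on $z$.

If a trip reaches an instruction corridor and contains no reversal, then it is one forward circuit of the flowchart. If a trip erases $z$, then the value of $z$ at its end is a fair coin, independent of the rest of the agent's experience. This is because the erasing coin affects only $z$, and all changes to $z$ are additive.

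**Theorem 2** *Fix $1/2<\theta<1$ and $1/2<P\le1$, and use the uniform error model. The benign environments $\mathcal E_\sigma$ have $O(k^3)$ states, at most four of which share any label, and satisfy the following.*

1. *For every $\sigma\ne\sigma'$, some agent tells $\mathcal E_\sigma$ from $\mathcal E_{\sigma'}$ in $\mathrm{poly}(k)$ steps, with error $2^{-\Omega(k)}$.*
2. *For uniformly random $\sigma$, an agent that is given a common distinguishing sequence and takes at most $T$ steps names $\sigma$ with probability at most $(3T+1)2^{-k}$.*

*Proof.* A label determines the position, and the only hidden bits are $z$ and $\kappa$. This gives the bound of four.

For part 1, follow the arcs named by $\sigma$ for $k$ circuits. In PASSWORD($\sigma$) the display at home never changes. In PASSWORD($\sigma'$) it is a new fair coin after every circuit. Apply Lemma 2.

For part 2, let $\mathcal E_*$ be the environment in which both arcs of every stage erase $z$. We couple a run in $\mathcal E_\sigma$ with a run in $\mathcal E_*$, one trip at a time. Use the same commands, colors, freshness indicators and keys in both.

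If a trip reaches no instruction corridor, we give it the same effect on $z$ in both runs. If it erases $z$ in $\mathcal E_\sigma$, then it also does so in $\mathcal E_*$, and we couple the two resulting fair coins to be equal. Every remaining trip is of one of three types.

- It contains a reversal but no erasure. By Lemma 3, this has probability at most $2^{-k}$ per trip.
- It is a forward circuit that departs from $\sigma$ but has no erasure. Such a circuit crosses an unconditional scrambler, so this has probability at most $\zeta\le2^{-k}$ per trip.
- It is a forward circuit that follows $\sigma$.

There are at most $T$ trips. Except with probability $2T\,2^{-k}$, the runs thus agree until the walker completes a circuit that follows $\sigma$.

The run in $\mathcal E_*$ is independent of $\sigma$. The probability that one of its circuits, or its final answer, equals $\sigma$ is at most $(T+1)2^{-k}$. Adding the two bounds proves part 2. ∎

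By part 1, different secrets give inequivalent automata, so identifying the automaton determines $\sigma$. Identification therefore takes $2^{\Omega(n^{1/3})}$ steps in the worst case.

A *noisy parity sample* for $\sigma$ is a pair $(x,\langle\sigma,x\rangle\oplus e)$. Here $x$ is uniform in $\{0,1\}^k$, the inner product is taken modulo $2$, and $e$ is an independent bit equal to $1$ with probability $1/4$. Recovering $\sigma$ from such samples is widely conjectured to require superpolynomial time.

**Theorem 3** *Fix $1/2<\theta<1$ and $1/2<P\le1$, and use the uniform error model. The benign environments $\mathcal E'_\sigma$ have $O(k^3)$ states, at most 32 of which share any label, and satisfy the following.*

1. *An agent with unlimited computation can determine $\sigma$ in $\mathrm{poly}(k)$ steps, with error $2^{-\Omega(k)}$.*
2. *Suppose an agent, given any common distinguishing sequence of the length fixed in Section 5.3.1, runs in time $t$ and outputs an automaton equivalent to $\mathcal E'_\sigma$ with probability at least $\rho$, for every $\sigma$. Then $\sigma$ can be recovered from noisy parity samples in time $\mathrm{poly}(t,k)$, with probability at least $\rho-(t+1)(k+3)2^{-k}$.*

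*Proof.* There are five hidden bits, which gives the bound of 32.

In an exact circuit of PARITY($\sigma$), the displayed values of $X$ and the change in $z$ form a noisy parity sample. By Lemma 2, an agent can collect $O(k)$ such samples. The true secret disagrees with each sample with probability $1/4$, and any other secret with probability $1/2$. Hoeffding's inequality and a union bound prove part 1.

For part 2, we generate the agent's experience from samples. Give it a random distinguishing sequence. Simulate the positions, colors, freshness indicators, shades, key, bit $X$ and observation errors. None of these requires knowledge of $\sigma$. We do not simulate $Y_1$ or $Y_2$, and we compute $z$ only at the ends of trips.

For each trip, draw a new sample $(x,b)$. Suppose the walker first reaches the piece of the $i$th node that displays $X$, with no reversal so far in the trip, and that the preceding instruction scrambler had a fresh step. Then set $X=x_i$. This preserves the distribution of the simulation: as in Lemma 4, $X$ is at that moment a fair coin independent of all earlier observations.

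At the end of the trip, let $f$ be the parity of the flips that valves applied to $z$. The simulator knows $f$. It applies the first of the following rules that fits.

1. If $z$ was erased, set $z$ to a fair coin.
2. If no instruction corridor was reached, set $z\leftarrow z\oplus f$.
3. If the trip had no reversal and each instruction scrambler on it had a fresh step, set $z\leftarrow z\oplus f\oplus b$.
4. Otherwise, abort.

The first two rules are exact. Under the third, the trip is a forward circuit, and gate $i$ is crossed once in net with $X=x_i$. The true change in $z$ is

$$f\oplus\langle\sigma,x\rangle\oplus Y_1Y_2.$$

The bits $Y_1,Y_2$ were erased on this trip and are never displayed. They also have no effect on any later trip covered by the first three rules. Thus $Y_1Y_2$ is independent noise of rate $1/4$, and the third rule is exact too.

By Lemma 3, a trip has a reversal without an erasure with probability at most $2^{-k}$. A forward circuit has $k+2$ instruction scramblers, each of which lacks a fresh step with probability at most $\zeta$. So each trip aborts with probability at most $(k+3)2^{-k}$. There are at most $t$ trips, and the random sequence fails to be a common distinguishing sequence with probability at most $2^{-k}$.

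It remains to read $\sigma$ from a correct output automaton. Start at a state whose label lies in the home room, and execute actions without errors. Make a circuit in which the shades are chosen so that every displayed $X$ is $0$, using shade $0$ outside the scramblers for $X$. Make another circuit in the same way, but with the $i$th displayed $X$ equal to $1$. The changes in $z$ on the two circuits differ by exactly $\sigma_i$. ∎

## 6 Discussion and Open Problems

The results help to locate what the algorithms of Basye, Dean and Kaelbling depend on. Their algorithm for both kinds of error assumes reversibility and unique labels, together with conditions on the noise. Theorem 2 shows that uniqueness cannot be relaxed to four states per label. This remains so when observation is perfect, the inverse of every action is known, and a distinguishing sequence is supplied.

These are worst-case results, and the environments are artificial. They do not apply to hallways on a grid, where position determines the state. They say nothing against methods that assume very short distinguishing sequences. Three questions remain.

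- Our labels name positions, so the label set grows with the environment. Do the results hold with two labels?
- The valve uses feedback. What is the complexity of finding a good *preset* strategy in a benign environment with noisy movement?
- Which natural restrictions on an environment exclude valves and still allow substantial perceptual aliasing?

## 7 Conclusions

Without errors, an environment in which every action undoes itself is easy to learn, and its states are easy to distinguish. Movement errors let such an environment erase information, and feedback lets it do so in one direction only. It can then hold an agent to the rules of a one-way game.

In the uniform error model, for every fixed $1/2<\theta<1$ and $1/2<P\le1$, this gives negative worst-case answers to both questions of Basye, Dean and Kaelbling. Good distinguishing strategies are intractable to find, and a supplied distinguishing sequence does not make identification efficient.

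## References

[Alur *et al.*, 1995] Rajeev Alur, Costas Courcoubetis, and Mihalis Yannakakis. Distinguishing tests for nondeterministic and probabilistic machines. In *Proceedings of the 27th ACM Symposium on Theory of Computing*, 1995.

[Basye *et al.*, 1995] Kenneth Basye, Thomas Dean, and Leslie Pack Kaelbling. Learning dynamics: System identification for perceptually challenged agents. *Artificial Intelligence*, 72, 1995.

[Bennett, 1982] Charles H. Bennett. The thermodynamics of computation—a review. *International Journal of Theoretical Physics*, 21, 1982.

[Condon, 1991] Anne Condon. Space-bounded probabilistic game automata. *Journal of the ACM*, 38, 1991.

[Dean *et al.*, 1995] Thomas Dean, Dana Angluin, Kenneth Basye, Sean Engelson, Leslie Kaelbling, Evangelos Kokkevis, and Oded Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18, 1995.

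[Goldwasser *et al.*, 2015] Shafi Goldwasser, Yael Tauman Kalai, and Guy N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 62, 2015.

[Kakade *et al.*, 2023] Sham M. Kakade, Akshay Krishnamurthy, Gaurav Mahajan, and Cyril Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.

[Kearns *et al.*, 1994] Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, Robert E. Schapire, and Linda Sellie. On the learnability of discrete distributions. In *Proceedings of the 26th ACM Symposium on Theory of Computing*, 1994.

[Lee and Yannakakis, 1994] David Lee and Mihalis Yannakakis. Testing finite-state machines: State identification and verification. *IEEE Transactions on Computers*, 43, 1994.

[Liu and Moitra, 2024] Allen Liu and Ankur Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[Moore, 1956] Edward F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press, 1956.

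[Mossel and Roch, 2006] Elchanan Mossel and Sébastien Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16, 2006.

[Papadimitriou and Tsitsiklis, 1987] Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.

[Reif, 1984] John H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29, 1984.

[Rivest and Schapire, 1993] Ronald L. Rivest and Robert E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103, 1993.

[Ron and Rubinfeld, 1997] Dana Ron and Ronitt Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 27, 1997.

[Shamir, 1992] Adi Shamir. IP = PSPACE. *Journal of the ACM*, 39, 1992.
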